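\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assS}{Assumption S}
\newtheorem*{algP}{Algorithm Probable Signs}
\newtheorem*{algU}{Algorithm Unknown Signs}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Simple Confidence Intervals when the Directions of Effects are Uncertain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on a regression coefficient when the control coefficients have independent random signs and unrestricted magnitudes. We show that if each sign restriction is imposed with a probability no greater than the probability that it is true, then twice the resulting average $p$-value is a valid $p$-value. When the signs of the $k$ coefficients are fair coin flips, the same holds for the plain average of the one-sided $t$-test $p$-values from all $2^k$ regressions, although nearly all of them may be badly biased. This gives the specification curve a finite-sample coverage guarantee in every fixed design with normal errors. Both the factor of two and the threshold on the probabilities are sharp. In Gaussian designs with proportionally more controls than observations, a version of the interval has rate-optimal length without sparsity.

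\bigskip
\noindent\textsc{Keywords: confidence intervals, sign restrictions, omitted variables, specification curve, noncentral $t$ distribution}
\end{abstract}

\section{Introduction}

Suppose a researcher wants to learn one coefficient of a linear regression that has $k$ candidate controls. Including all of them is safe but imprecise, and is impossible if there are too many. \citet{KM21}, henceforth KM, show how to do better when the signs of the control coefficients are known. The signs single out a set of controls whose omission biases the estimate in a harmless direction. The one-sided confidence interval (CI) from the regression that omits them is valid, and it is optimal when the control coefficients are zero.

Often a direction is only probable. The approval of an ethics board, one of KM's reasons for signing a treatment effect, does not rule out harm. In other cases the researcher has no idea of the direction. Each of the $2^k$ sign patterns then has its own optimal CI, and we ask whether one may simply \emph{average over the assumptions that might be true}. There is no evident reason why this should work. With many controls, almost every term in the average relies on a false restriction and may have an arbitrarily large bias.

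We show that it does work if the signs are independent given the magnitudes. Retain each sign restriction with a probability no greater than the probability that it is true, compute the $p$-value of KM's optimal test under the retained restrictions, and average. At the true parameter, this average is below $u$ with probability at most $2u$, for every covariance matrix and all magnitudes. If restrictions are retained any more often, no constant can take the place of two.

The leading case is complete ignorance, where each sign is a fair coin flip. The $2^k$ optimal CIs are then exactly the $2^k$ CIs obtained by running every possible regression. Averaging over sign patterns therefore amounts to summarizing a specification curve, and the average $p$-value is the unweighted statistic of \citet{Sal97}, taken over all subsets. We prove that it is valid up to a factor of two, and that this factor cannot be improved. The result holds in finite samples for ordinary $t$-tests, even though each regression estimates the error variance from residuals contaminated by its omitted controls. This part rests on a new inequality for the doubly noncentral $t$ distribution.

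It matters that large specifications enter the average. If each control is omitted with probability $\pi>1/2$, we show that the worst-case error probability is $u^{(1-\pi)/\pi+o(1)}$. Averages over small specifications can thus be very misleading at their nominal level. They can be recalibrated, however, and this gives valid and short CIs when the number of controls is any fixed multiple of the sample size.

Our coverage probabilities average over the signs as well as the errors. They do not hold for each fixed sign pattern. In particular, the coin-flip assumption is unsuitable if the controls were collected because they are all suspected of biasing the estimate in the same direction.

\subsection{Relationship with the Literature}

KM and \citet{Cox24} shorten CIs using inequalities that hold with certainty. Without such information, \citet{AK18}, \citet{AKK20} and \citet{CG17} show that there is little scope for adapting to small or sparse control coefficients. These bounds concern coverage at every fixed coefficient vector, so they do not apply here. \citet{ABC26} and \citet{JR22} also obtain coverage on average over random misspecification, which they take to be rotation invariant or isotropic. We restrict only the signs.

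Reporting many specifications goes back at least to \citet{Lea83}; see also \citet{Sal97} and \citet{YH17}. The tests of \citet{SSN20} and \citet{Gir24} concern the hypothesis that the coefficient is zero in every specification. With confounders, that hypothesis generally fails even when the true effect is zero. \citet{RR26} criticize medians over control sets for lacking a statistical interpretation. To our knowledge, ours is the first result under which an equally weighted average over all specifications yields a CI for the coefficient in the long regression with no bound on the omitted variable biases.

Several of our tools are borrowed. Twice an average of \emph{valid} $p$-values is valid \citep{Rus82,Men94}; we obtain the same constant for invalid ones. The pairing argument is the tournament count of \citet{Lan53}, which was brought to inference by \citet{BCRT21} and to regression tests by \citet{Gua23}. Without sampling error and with fair signs, two special cases are known. If biases are additive across omitted controls, the typical value theorem of \citet{Har69} applies and no factor of two is needed. For events of probability one half, inequality \eqref{eq:main} follows from a result of \citet{OW12} on Boolean functions. Our treatment of $\pi>1/2$ follows \citet{MORSS06} in combining the reverse hypercontractive inequality of \citet{Bor82} with a majority example. Finally, Proposition \ref{prop:bij} restates a fact from convex geometry \citep{SW78,Law83}.

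\subsection{Outline of Paper}

Section \ref{sec:nm} treats KM's normal means problem. Section \ref{sec:fs} treats the linear regression model with unknown error variance and any number of controls. Section \ref{sec:emp} gives a brief illustration, and Appendix \ref{sec:app} contains all proofs. Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $|\cdot|$ is the Euclidean norm, and $s$ denotes a subset of $\{1,\dots,k\}$.

\section{Normal Means Problem with Uncertain Signs}\label{sec:nm}

As in KM, we wish to learn a scalar $\beta$ from
\begin{equation}\label{eq:nm}
(Y_\beta,Y_\delta')'\sim\mathcal N\big((\beta,\delta')',\Omega\big),
\end{equation}
where $\delta\in\mathbb R^k$ and $\Omega$ is a known positive definite correlation matrix. We read \eqref{eq:nm} as conditional on $\delta$ and replace their restriction $\delta\ge0$ by the following.

\begin{assS}
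$\delta_j=e_jd_j$, where $d_1,\dots,d_k\ge0$ are unknown constants and $e_1,\dots,e_k\in\{-1,1\}$ are independent with $P(e_j=1)=q_j\ge1/2$.
\end{assS}

KM's model has $q_j=1$ for all $j$. We call coordinate $j$ \emph{balanced} if $q_j=1/2$. Random magnitudes are handled by conditioning on them. Thus the balanced case includes all independent, symmetrically distributed coefficients, with any scales and any mass at zero.

For $\lambda\in\mathbb R^k$, define
\[
v(\lambda)^2=\Var(Y_\beta-\lambda'Y_\delta\mid\delta),\qquad
p(b;\lambda)=\Phi\left(\frac{b-Y_\beta+\lambda'Y_\delta}{v(\lambda)}\right).
\]
This is a valid $p$-value for the hypothesis $\beta\le b$ whenever $\lambda'\delta\ge0$. Let $\lambda^\circ(s)$ minimize $v$ among vectors supported on $s$, and let $\lambda^+(s)$ minimize it among non-negative vectors supported on $s$. In regression terms, $Y_\beta-\lambda^\circ(s)'Y_\delta$ is the estimate that \emph{omits} the controls in $s$. The vector $\lambda^+(s)$ equals $\lambda^\circ$ of its own support, so it is what KM's Algorithm One-Sided$^*$ selects when given only the restrictions in $s$.

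\subsection{Basic Intuition}

Let $k=1$, let $Y_\beta$ and $Y_\delta$ be positively correlated, and let $d_1$ be very large. At the true $\beta$, the long regression has a uniform $p$-value $U$. The short regression has a $p$-value near one if $\delta>0$ and near zero if $\delta<0$. Give the short regression weight $\pi$. The average is small only if $\delta<0$, in which case it is about $(1-\pi)U$. It therefore falls below a small $u$ with probability about $u(1-q_1)/(1-\pi)$, which suggests the rule $\pi\le q_1$.

This calculation relies on the long regression, whose weight becomes negligible as $k$ grows. To see what takes its place, ignore sampling error and let all signs be balanced. Take two sign patterns and consider the regression that omits exactly the controls on which they disagree. Its bias under one pattern is the negative of its bias under the other. Say that the pattern under which the bias is downward wins, splitting ties. This defines a round-robin tournament among the $2^k$ patterns, in which the score of a pattern is the share of regressions that it biases downward. In any tournament, a group making up a fraction $a$ of the players has an average score of at least $a/2$, from its internal games alone. So at most a fraction $2u$ of the patterns can score $u$ or less.

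\subsection{Averaged Confidence Intervals}

For a sign pattern $e$, let $\lambda^*(e)$ minimize $v(\lambda)$ subject to $e_j\lambda_j\ge0$ for all $j$. KM's Proposition 2(ii) says that $\{b:p(b;\lambda^*(e))\ge\alpha\}$ has the smallest excess length quantiles at $\delta=0$, at all levels above $\alpha$, among upper one-sided CIs that are valid under the pattern $e$. The next result links these CIs to specification curves.

\begin{proposition}\label{prop:bij}
For every $\Omega$ there is a bijection $e\mapsto s(e)$ from sign patterns to subsets such that $\lambda^*(e)=\lambda^\circ(s(e))$.
\end{proposition}

In every data set, then, the share of regressions with a significantly positive coefficient equals the share of sign patterns under which the optimal test rejects $\beta\le0$.

Let $S$ be a random subset that contains each $j$ independently with probability $\pi_j$. Given a $p$-value function $p_s(\cdot)$ for each $s$, set
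\begin{equation}\label{eq:pbar}
\bar p(b)=\sum_sP(S=s)\,p_s(b).
\end{equation}
We propose two CIs. Each endpoint is the root of a monotone function.

\begin{algP}
Let $\pi_j$ be a known lower bound on $q_j$ and let $p_s(b)=p(b;\lambda^+(s))$. Report the upper one-sided CI $\{b:\bar p(b)>\alpha/2\}$.
\end{algP}

\begin{algU}
When all coordinates are balanced, let $\pi_j=1/2$ and $p_s(b)=p(b;\lambda^\circ(s))$, so that $\bar p$ is the plain average over all $2^k$ regressions. Report the two-sided CI $\{b:\alpha/4<\bar p(b)<1-\alpha/4\}$.
\end{algU}

\begin{theorem}\label{thm:main}
Let Assumption S hold and let $\pi_j\le q_j$ for all $j$. Let $p_s(b)=p(b;\lambda(s))$, where $\lambda(s)$ is any non-random vector supported on $s$ with $\lambda_j(s)\ge0$ unless $j$ is balanced. Then for every event $A$,
\begin{equation}\label{eq:main}
E[\bar p(\beta)\mathbf 1_A]\ge P(A)^2/2 ,
\end{equation}
and hence $P(\bar p(\beta)\le u)\le2u$ for all $u\ge0$. If all coordinates are balanced, the same holds for $1-\bar p(\beta)$. In particular, both algorithms have coverage of at least $1-\alpha$.
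\end{theorem}

These CIs can be longer than the standard CI when the magnitudes are large. KM's intersection device limits this cost: by the Bonferroni inequality, one may intersect our level $1-\gamma$ CI with the standard level $1-\alpha+\gamma$ CI.

\subsection{Sharpness}

The next result shows that neither the constant nor the condition $\pi_j\le q_j$ can be improved. Suprema are over $k$, $\Omega$ and $d$.

\begin{theorem}\label{thm:sharp}
\textup{(i)} For Algorithm Unknown Signs, $\sup P(\bar p(\beta)\le u)\ge2^{-J}$ for every integer $J\ge1$ and every $u>2^{-J-1}$.

\textup{(ii)} Let $q_j=q\in[1/2,1)$, $\pi_j=\pi\in(q,1)$ and $p_s(b)=p(b;\lambda^+(s))$. Then there is no finite $C$ such that $\sup P(\bar p(\beta)\le u)\le Cu$ for all $u$.

\textup{(iii)} Let all coordinates be balanced, $\pi_j=\pi\in[1/2,1)$ and $p_s(b)=p(b;\lambda^\circ(s))$. With $\theta=(1-\pi)/\pi$, for all $u\in(0,1)$,
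\[
\Phi\big(\sqrt\theta\,\Phi^{-1}(u)\big)\le\sup P(\bar p(\beta)\le u)\le(2u)^\theta .
\]
Both bounds equal $u^{\theta+o(1)}$ as $u\to0$.
\end{theorem}

For a sense of scale, \citet{Sal97} includes three of 58 candidate controls at a time, so each regression omits about 95\% of them. At $\pi=0.95$ and $u=0.05$, the lower bound in (iii) is $0.35$.

\section{Finite Sample Problem with Unknown Error Variance}\label{sec:fs}

Now consider the regression
\begin{equation}\label{eq:reg}
y=z\beta+X\delta+W\eta+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $\sigma>0$ is unknown, $(z,X,W)$ is fixed, $\eta$ is unrestricted, and $\delta$ satisfies Assumption S independently of $\varepsilon$. The matrix $X$ has $k$ columns, and $k$ may exceed $n$.

\subsection{Implementation}

For each $s$, regress $y$ on $z$, $W$ and the columns of $X$ outside $s$. Let $\hat\beta_s$, $\widehat{\mathrm{se}}_s$ and $\nu_s$ be the coefficient on $z$, its conventional standard error and the residual degrees of freedom \emph{of that regression}. Define
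\begin{equation}\label{eq:pt}
p_s(b)=T_{\nu_s}\big((b-\hat\beta_s)/\widehat{\mathrm{se}}_s\big),
\end{equation}
where $T_\nu$ is the Student distribution function. Set $p_s(b)=1/2$ if $z$ lies in the span of the included controls or if $\nu_s=0$.

\begin{theorem}\label{thm:t}
\textup{(i)} Let all coordinates be balanced, let $\pi_j=\pi\in[1/2,1)$ and $\theta=(1-\pi)/\pi$, and use the $p$-values \eqref{eq:pt}. For every design and all parameter values,
\[
P(\bar p(\beta)\le u)\le(2u)^\theta,\qquad P(\bar p(\beta)\ge1-u)\le(2u)^\theta .
\]
Hence the following CI has coverage of at least $1-\alpha$:
\begin{equation}\label{eq:ci}
\{b:u_\alpha<\bar p(b)<1-u_\alpha\},\qquad u_\alpha=\tfrac12(\alpha/2)^{1/\theta}.
\end{equation}
For the plain average $(\pi=1/2)$, we have $u_\alpha=\alpha/4$, and \eqref{eq:main} holds for $\bar p(\beta)$ and $1-\bar p(\beta)$.

\textup{(ii)} Suppose the long regression has full column rank and $\nu\ge1$ residual degrees of freedom. Theorem \ref{thm:main} continues to hold for its estimates of $(\beta,\delta)$ if $\sigma$ is replaced by its residual standard deviation and $\Phi$ by $T_\nu$.
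\end{theorem}

The difficulty in (i) is that the omitted controls enter both the numerator and the denominator of each $t$-statistic. Changing their signs is therefore not a location shift, on which the proof of Theorem \ref{thm:main} depends. The following comparison restores the argument. The inverse hyperbolic sine is a classical approximate normalizer of noncentral $t$-statistics \citep{Lau60}; what we need is an exact inequality.

\begin{proposition}\label{prop:disp}
Let $Z\sim\mathcal N(\mu,1)$ be independent of $R\ge0$, where $R^2$ is chi-squared with $\nu\in\{1,2,\dots\}$ degrees of freedom and noncentrality $w^2$. Let $G$ be the distribution function of $\arsinh(Z/R)$, and let $F$ be the same function for $\mu=w=0$. Then $G^{-1}-F^{-1}$ is non-increasing on $(0,1)$.
\end{proposition}

In words, on this scale noncentrality never increases the distance between two quantiles.

It is not necessary to run $2^k$ regressions. A small correction makes any number of random draws exactly valid.

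\begin{proposition}\label{prop:mc}
Suppose \eqref{eq:main} holds. Let $S_1,\dots,S_N$ be independent copies of $S$, independent of the data and the signs, and let $\tilde p(b)=\big(\frac12+\sum_{i=1}^Np_{S_i}(b)\big)/(N+1)$. Then $P(\tilde p(\beta)\le u)\le2u$ for all $u\ge0$.
\end{proposition}

The same result applies to $1-\tilde p$ in the balanced case.

\subsection{Length with Many Controls}

When $X$ has rank $n$, $\beta$ is not identified from a fixed design if $\delta$ is an unrestricted constant vector. Under balanced signs, the CI \eqref{eq:ci} is nevertheless short.

\begin{proposition}\label{prop:length}
Fix $\alpha\in(0,1/2)$, $\kappa>0$, $C<\infty$ and $\pi\in[1/2,1)$ with $(1-\pi)C<1$. Consider any sequence of models \eqref{eq:reg} without $W$ in which $n\to\infty$ and $k\le Cn$. Let the rows of $(z,X)$ be i.i.d.\ $\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[\kappa,1/\kappa]$. Let the $\delta_j$ be independent and symmetric with $E\delta_j^2\le\bar d^2$, and let the design, $\delta$ and $\varepsilon$ be independent. Put $\rho_n=\sigma/\sqrt n+\bar d$.

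\textup{(i)} The CI \eqref{eq:ci} has length $O_P(\rho_n)$.

\textup{(ii)} If $\liminf k/n>1$ and $\delta\sim\mathcal N(0,\bar d^2I_k)$, no CI with coverage of at least $1-\alpha$ for all $\beta$ has length $o_P(\rho_n)$, even if it uses knowledge of $\sigma$, $\bar d$ and $\Sigma$.
\end{proposition}

The plain average suffices when $C<2$. If every control has a coefficient of order $n^{-1/2}$, the controls can jointly explain a fixed share of the variance of $y$, and the length is still of order $n^{-1/2}$. Neither $\delta$ nor $\Sigma^{-1}$ needs to be sparse.

\section{Empirical Illustration}\label{sec:emp}

KM revisit a factorial experiment on therapy and cash grants in Liberia. They report a therapy effect of $0.0829$ (standard error $0.0929$), a cash effect of $-0.1316$ (standard error $0.0969$), and a correlation of $0.5238$ between the two estimates. The standard 95\% lower confidence limit for therapy is $-0.070$. Taking the cash effect to be non-negative with certainty, they obtain $-0.015$.

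We treat their covariance matrix as known. Imposing a zero cash effect gives a therapy estimate of $0.1490$ with standard error $0.0791$. Algorithm Probable Signs therefore solves
\[
\pi\,\Phi\left(\frac{b-0.1490}{0.0791}\right)+(1-\pi)\,\Phi\left(\frac{b-0.0829}{0.0929}\right)=0.025 .
\]
If a cash effect of any given size is beneficial with probability at least $0.9$, the lower limit is $-0.025$. With probability at least $0.8$, it is $-0.041$. In these data, much of the gain survives substantial doubt about the sign. Unlike KM's limit, these two have not been intersected with a standard CI.

\appendix
\section{Technical Appendix}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:bij}]
The function $v^2$ is a strictly convex quadratic. It has a unique minimizer on any product $C_1\times\dots\times C_k$ whose factors are among $\mathbb R_+$, $\mathbb R_-$, $\mathbb R$ and $\{0\}$. Fix all factors but the $j$th. Suppose the minimizer for $C_j=\mathbb R$ has $\lambda_j\ge0$; the other case is symmetric. It is then also the minimizer for $C_j=\mathbb R_+$. The minimizer for $C_j=\mathbb R_-$ must have $\lambda_j=0$, since otherwise it would be a second local minimizer for $C_j=\mathbb R$. So it is the minimizer for $C_j=\{0\}$.

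Thus replacing the two options $\mathbb R_+,\mathbb R_-$ for $C_j$ by the two options $\mathbb R,\{0\}$ leaves the multiset of minimizers unchanged. Doing this for $j=1,\dots,k$ in turn shows that the multisets $\{\lambda^*(e)\}$ and $\{\lambda^\circ(s)\}$ are equal.
\end{proof}

The next two lemmata are used to prove all three theorems. For a random variable $p$ in $[0,1]$ with quantile function $Q_p$, let $L_p(a)=\int_0^aQ_p(t)\,dt$. Then $E[p\mathbf 1_A]\ge L_p(P(A))$ for every event $A$. Call the laws of $p$ and $\tilde p$ \emph{complementary} if
\[
L_p(a)+L_{\tilde p}(\tilde a)\ge a\tilde a\qquad\text{for all }a,\tilde a\in[0,1].
\]
This property is preserved if either variable is made stochastically larger.

\begin{lemma}\label{lem:loc}
Let $V$ have a continuous, strictly increasing distribution function $F$ and be symmetric about zero. If $\mu+\tilde\mu\ge0$, the laws of $F(V+\mu)$ and $F(V+\tilde\mu)$ are complementary.
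\end{lemma}

\begin{proof}
Let $\tilde V$ be an independent copy of $V$, $A=\{F(V)\le a\}$ and $\tilde A=\{F(\tilde V)\le\tilde a\}$. The two integrals equal $P(A,\ \tilde V\le V+\mu)$ and $P(\tilde A,\ V\le\tilde V+\tilde\mu)$. At least one of these two inequalities between $V$ and $\tilde V$ always holds. The sum is therefore at least $P(A\cap\tilde A)=a\tilde a$.
\end{proof}

Call two sign patterns $(e,\tilde e)$ an \emph{$s$-pair} if $e_j=\tilde e_j$ for $j\notin s$, $e_j+\tilde e_j\ge0$ for $j\in s$, and $e_j+\tilde e_j=0$ for balanced $j\in s$.

\begin{lemma}\label{lem:pair}
Let Assumption S hold, let the $p_s$ be random variables in $[0,1]$, and let $\bar p=\sum_sP(S=s)p_s$. Suppose that for every $s$ and every $s$-pair, the laws of $p_s$ under $e$ and under $\tilde e$ are complementary. Let $A$ be any event and $u\ge0$.

\textup{(i)} If $\pi_j\le q_j$ for all $j$, then $2E[\bar p\mathbf 1_A]\ge P(A)^2$ and $P(\bar p\le u)\le2u$.

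\textup{(ii)} If all coordinates are balanced and $\pi_j=\pi\in[1/2,1)$, then $2E[\bar p\mathbf 1_A]\ge P(A)^{1+1/\theta}$ and $P(\bar p\le u)\le(2u)^\theta$, where $\theta=(1-\pi)/\pi$.
\end{lemma}

\begin{proof}
Draw $S$, and then draw the pairs $(e_j,\tilde e_j)$ independently across $j$ as follows. For $j\notin S$, let $e_j=\tilde e_j$, equal to $1$ with probability $q_j$. For $j\in S$, give the values $(1,-1)$, $(-1,1)$ and $(1,1)$ the probabilities $1-q_j$, $1-q_j$ and $2q_j-1$. Then $(e,\tilde e)$ is an $S$-pair. Given $S$, each of $e$ and $\tilde e$ has the law in Assumption S.

In the original model, let $h(e)=P(A\mid e)$ and $r_s(e)=E[p_s\mathbf 1_A\mid e]$. Complementarity gives
\begin{equation}\label{eq:pair}
2E[\bar p\mathbf 1_A]=E[r_S(e)+r_S(\tilde e)]\ge E[h(e)h(\tilde e)].
\end{equation}
After integrating out $S$, the pairs $(e_j,\tilde e_j)$ are still independent across $j$.

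(i) We have $P(e_j=\tilde e_j=-1)=(1-\pi_j)(1-q_j)$. The same joint law arises if $\tilde e_j$ is an independent copy of $e_j$ with probability $\pi_j/q_j$ and is set equal to $e_j$ otherwise. In that representation, condition on which coordinates were set equal and on their values. Then $e$ and $\tilde e$ are i.i.d., so Jensen's inequality gives $E[h(e)h(\tilde e)]\ge(Eh(e))^2=P(A)^2$.

(ii) Now $e$ is uniform on $\{-1,1\}^k$, and $e^*=-\tilde e$ is obtained from it by flipping each coordinate independently with probability $(1-\rho)/2$, where $\rho=2\pi-1\in[0,1)$. For such a pair and non-negative $f$ and $g$, the reverse hypercontractive inequality \citep[Corollary 3.3]{MORSS06} states that
\[
E[f(e)g(e^*)]\ge\big(E[f(e)^{1-\rho}]\,E[g(e)^{1-\rho}]\big)^{1/(1-\rho)}.
\]
(For $\rho=0$ this is independence.) Take $f=h$ and $g(x)=h(-x)$. Since $h^{1-\rho}\ge h$, the right side of \eqref{eq:pair} is at least $P(A)^{2/(1-\rho)}=P(A)^{1+1/\theta}$.

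In both parts, the tail bound follows by taking $A=\{\bar p\le u\}$, for which $E[\bar p\mathbf 1_A]\le uP(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $e$, $p_s(\beta)$ has the law of $\Phi(V+\mu_s(e))$, where $V$ is standard normal and
\[
\mu_s(e)=\sum_{j\in s}\lambda_j(s)e_jd_j\big/v(\lambda(s)).
\]
For an $s$-pair, $\lambda_j(s)(e_j+\tilde e_j)\ge0$ for all $j\in s$, so $\mu_s(e)+\mu_s(\tilde e)\ge0$. Lemmata \ref{lem:loc} and \ref{lem:pair}(i) give the claim. If all coordinates are balanced, then $\mu_s(e)+\mu_s(\tilde e)=0$, and the same argument applies to $1-p_s(\beta)$, which has the law of $\Phi(V-\mu_s(e))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound in (iii) follows from the previous proof and Lemma \ref{lem:pair}(ii). For the lower bounds we use regressions with full column rank and known error variance one. Their least squares estimates satisfy \eqref{eq:nm} after a rescaling that changes no $p$-value.

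Let $z,\xi_1,\dots,\xi_k$ be orthonormal, let the controls be $X_j=\xi_j-z$, and let all $d_j$ equal $D$. The estimate that omits $s$ is
\[
\hat\beta_s=\Big(z+\sum_{j\notin s}\xi_j\Big)'y=\beta-D\sum_{j\in s}e_j+\Big(z+\sum_{j\notin s}\xi_j\Big)'\varepsilon .
\]
Thus $\lambda^\circ(s)\ge0$ and $\lambda^+(s)=\lambda^\circ(s)$. As $D\to\infty$, $p_s(\beta)\to0$ whenever $\sum_{j\in s}e_j<0$. Hence, for every $e$ and $\varepsilon$,
\begin{equation}\label{eq:lim}
\limsup_{D\to\infty}\bar p(\beta)\le P\Big(\sum_{j\in S}e_j\ge0\ \Big|\ e\Big).
\end{equation}

(ii) With probability $(1-q)^k$ all signs are negative, and the right side of \eqref{eq:lim} is then $(1-\pi)^k$. At $u=2(1-\pi)^k$ the supremum is therefore at least $(1-q)^k$, and $(1-q)^k/u\to\infty$ as $k\to\infty$.

(iii) Given $e$, the sum in \eqref{eq:lim} has mean $\pi\sum_je_j$ and variance $k\pi(1-\pi)$. By the Berry--Esseen theorem, the right side of \eqref{eq:lim} is $\Phi\big((\theta k)^{-1/2}\sum_je_j\big)+o(1)$ uniformly in $e$. By the central limit theorem, it is less than $u$ with probability tending to $\Phi(\sqrt\theta\,\Phi^{-1}(u))$.

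(i) Take $J$ controls as above and add a second group of $N$ controls with zero coefficients. To define them, let $\zeta_0=z$ and let $\zeta_0,\dots,\zeta_N,\xi_1,\dots,\xi_J$ be orthonormal. Put $\gamma(x)=\sum_{l=0}^Nx^l\zeta_l$. The new controls are $\gamma(t),\gamma(2t),\dots,\gamma(Nt)$ for a small $t>0$. Since $z=\gamma(0)$, the design has full column rank by the Vandermonde determinant.

Let $H$ be the included part of the second group, and let $a_H'y$ be the coefficient on $z$ in the regression on $z$ and $H$ alone. If $s_1$ is the omitted part of the first group, the estimate is $(a_H+\sum_{j\le J,\,j\notin s_1}\xi_j)'y$, and its bias is $-D\sum_{j\in s_1}e_j$. On the event $e_1=\dots=e_J=-1$, which has probability $2^{-J}$, it follows that $\bar p(\beta)\to2^{-J}Q$ as $D\to\infty$, where
\[
Q=2^{-N}\sum_H\Phi(-b_H'\varepsilon),\qquad b_H=\frac{a_H+\xi_1+\dots+\xi_J}{|a_H+\xi_1+\dots+\xi_J|}.
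\]
The variable $Q$ is independent of the signs and has mean $1/2$.

Suppose $H$ has $r\ge1$ elements and let $t\to0$. Taking divided differences of $\gamma$ shows that the span of $H$ converges to that of $\zeta_0,\dots,\zeta_{r-1}$, and that the span of $H$ and $z$ converges to that of $\zeta_0,\dots,\zeta_r$. The vector $a_H$ lies in the second span and is orthogonal to the first. Its norm is the reciprocal of the distance from $z$ to the first span, so it diverges. Hence $|b_H'\zeta_r|\to1$. Also, $b_\emptyset$ is orthogonal to $\zeta_r$. Terms of $Q$ whose sets have different sizes are therefore asymptotically independent. So $\limsup_{t\to0}\Var(Q)$ is at most the probability that two independent $\mathrm{Binomial}(N,1/2)$ variables coincide, which tends to zero as $N\to\infty$. Thus $Q$ can be made arbitrarily close to $1/2$ in probability, and (i) follows.
\end{proof}

The next lemma is used to prove Proposition \ref{prop:disp}. Let $U_1$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^\nu$. For $t\ge0$, define
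\[
\Lambda(t)=Ee^{\sqrt t\,U_1}=\sum_{i\ge0}\frac{(t/4)^i}{i!\,(\nu/2)_i},\qquad
M(m,t)=\int_0^\infty r^\nu e^{-r^2/2+mr}\Lambda(tr^2)\,dr ,
\]
where $(\cdot)_i$ is the rising factorial. We use the following fact twice:
\begin{equation}\label{eq:series}
\text{if $a_i>0$ and $a_{i+1}/a_i$ is non-increasing, then $\textstyle\sum_ia_it^i/i!$ is log-concave on $[0,\infty)$.}
\end{equation}
Indeed, its logarithmic derivative is the mean of $a_{i+1}/a_i$ under weights proportional to $a_it^i/i!$, and these weights increase stochastically with $t$. In particular $\Lambda$ is log-concave. On the other hand, $r\mapsto\Lambda(r^2)$ is log-convex because it is a moment generating function.

\begin{lemma}\label{lem:ell}
Let $\ell(x)=M\big(\mu x,w^2(1-x^2)\big)$ and $x\in(-1,1)$. If $w=0$ or $\mu x\ge0$, then
\[
(\log\ell)''(x)\le\big[(\log\ell)'(x)\big]^2/(\nu+1).
\]
\end{lemma}

\begin{proof}
Give $r$ the density proportional to the integrand of $M(m,t)$, and let $B(r)=r\frac{d}{dr}\log\Lambda(tr^2)$. Integration by parts gives $E[\varphi(r)(r^2-mr-B)]=E[(\nu+1)\varphi(r)+r\varphi'(r)]$ for $\varphi(r)=1$ and $\varphi(r)=r$. For positive $\varphi$, write $c(\varphi)=\Cov(r,\varphi)/(Er\,E\varphi)$. The two identities become
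\begin{equation}\label{eq:ibp}
Er^2-mEr-EB=\nu+1,\qquad c(r^2)Er^2-m\,c(r)Er-c(B)EB=1,
\end{equation}
where the terms in $B$ are absent if $t=0$. Since $(1+c(\varphi))Er$ is the mean of $r$ after reweighting by $\varphi$, we have $c(\varphi_1)\le c(\varphi_2)$ whenever $\varphi_2/\varphi_1$ is non-decreasing.

First let $t=0$. Replacing $c(r^2)$ by the smaller $c(r)$ in \eqref{eq:ibp} gives
\begin{equation}\label{eq:c0}
c(r)\le1/(\nu+1)\qquad\text{for all }m\in\mathbb R .
\end{equation}
If $w=0$, then $(\log\ell)''=c(r)[(\log\ell)']^2$, which proves the lemma in this case.

Now let $t>0$ and $m\ge0$. By the two properties of $\Lambda$, $B/r$ is non-decreasing and $B/r^2$ is non-increasing. So $c(r)\le c(B)\le c(r^2)$. Replacing both $c(r^2)$ and $c(r)$ by $c(B)$ cannot increase the left side of the second identity in \eqref{eq:ibp}. Therefore
\begin{equation}\label{eq:cB}
0\le c(r)\le c(B)\le1/(\nu+1).
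\end{equation}

We claim that $M$ is log-concave in $t$ when $m\ge0$. Let $K_j=\int_0^\infty r^je^{-r^2/2+mr}dr$ and $b_j=K_{j+1}/((j+1)K_j)$. Inequality \eqref{eq:c0} with $j$ in place of $\nu$ says that $b_{j+1}\le b_j$. Expanding $\Lambda$ gives $M(m,t)=\sum_ia_it^i/i!$ with $a_i=K_{\nu+2i}/(4^i(\nu/2)_i)$. Since $K_{j+2}=(j+1)K_j+mK_{j+1}$, for $j=\nu+2i$ we have
\[
\frac{a_{i+1}}{a_i}=\frac{K_{j+2}}{2jK_j}=\frac{j+1}{2j}\,(1+mb_j).
\]
This is non-increasing, so the claim follows from \eqref{eq:series}.

Write $\psi=\log M$ and use subscripts for partial derivatives. We have $\psi_m=Er$ and $\psi_t=EB/(2t)>0$. Also $\psi_{mm}=c(r)\psi_m^2$, $\psi_{mt}=c(B)\psi_m\psi_t$ and $\psi_{tt}\le0$. At $(m,t)=(\mu x,w^2(1-x^2))$, put $A_1=\mu\psi_m$ and $A_2=-2w^2x\psi_t$, so that $(\log\ell)'=A_1+A_2$. By \eqref{eq:cB},
\begin{align*}
(\log\ell)''&=c(r)A_1^2+2c(B)A_1A_2+4w^4x^2\psi_{tt}-2w^2\psi_t\\
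&\le c(B)(A_1^2+2A_1A_2)\le(A_1+A_2)^2/(\nu+1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disp}]
By symmetry we may take $\mu\ge0$. Let $f$ and $g$ be the densities of $F$ and $G$, and put $I=f\circ F^{-1}$ and $J=g\circ G^{-1}$. Since $(G^{-1}-F^{-1})'=1/J-1/I$, we must show that $J\ge I$.

\emph{Step 1: a differential inequality.} Write $R$ as the norm of a normal vector in $\mathbb R^\nu$ with identity covariance and a mean of norm $|w|$. For $V=\arsinh(Z/R)$, we have $\tanh V=Z/\sqrt{Z^2+R^2}$. Polar coordinates in $\mathbb R^{\nu+1}$ give
\[
f(v)\propto(\cosh v)^{-\nu},\qquad g(v)\propto(\cosh v)^{-\nu}\,\ell(\tanh v).
\]
Let $\varphi=\ell^{-1/\nu}$, so that $g^{-1/\nu}$ is proportional to $\cosh v\,\varphi(\tanh v)$. Direct differentiation gives
\[
\frac{d^2}{dv^2}\big[\cosh v\,\varphi(\tanh v)\big]=\cosh v\,\varphi(\tanh v)+\frac{\varphi''(\tanh v)}{\cosh^3v}.
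\]
If $w=0$ or $v\ge0$, Lemma \ref{lem:ell} implies $\varphi''(\tanh v)\ge0$, so $(g^{-1/\nu})''\ge g^{-1/\nu}$ at $v$. For $f$ this holds with equality. At $a=G(v)$ we have $J'=(\log g)'$ and $JJ''=(\log g)''$. Hence
\begin{equation}\label{eq:ode}
\nu JJ''\le(J')^2-\nu^2\quad\text{if $w=0$ or $v\ge0$},\qquad\nu II''=(I')^2-\nu^2\quad\text{everywhere}.
\end{equation}

\emph{Step 2: a minimum principle.} The function $\ell$ extends to a positive continuous function on $[-1,1]$. In each tail, $f(v)$ and $g(v)$ are therefore asymptotic to constant multiples of $e^{-\nu|v|}$, and $J/I\to1$ at both ends of $(0,1)$. Suppose $c=\inf J/I<1$. The infimum is then attained at an interior point $a=G(v)$, where $J=cI$, $J'=cI'$ and $J''\ge cI''$. At that point
\[
\nu JJ''\ge c^2\nu II''=(J')^2-c^2\nu^2>(J')^2-\nu^2 .
\]
By \eqref{eq:ode}, this requires $w\ne0$ and $v<0$. This proves the proposition for $w=0$. For $w\neq0$, it remains to show that $g(v)\ge I(G(v))$ whenever $v<0$.

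\emph{Step 3: the case $v<0$.} Let $\tau=\sinh v<0$, $h_1(r)=\Phi(\tau r-\mu)$ and $h_2(r)=r\phi(\tau r-\mu)$. Then
\[
G(v)=Eh_1(R),\qquad g(v)=\cosh v\,Eh_2(R).
\]
The function $h_1$ is strictly decreasing, while $h_2'/h_1'=1/\tau-\tau r^2+\mu r$ is increasing on $r>0$. So $h_2$ is a concave function of $h_1$.

Let $R_0$ be a central chi variable with $\nu$ degrees of freedom. As $R$ is stochastically larger than $R_0$, there is a $c_0\ge1$ with $Eh_1(c_0R_0)=Eh_1(R)$. The ratio of the density of $R$ to that of $c_0R_0$ is proportional to $\Lambda(w^2r^2)\exp\{-(1-c_0^{-2})r^2/2\}$. This is log-concave in $r^2$, so the ratio is at least one on an interval and below one elsewhere. The same is then true of the ratio of the densities of $h_1(R)$ and $h_1(c_0R_0)$. These variables have equal means, so the first is smaller in the convex order. Consequently $Eh_2(R)\ge Eh_2(c_0R_0)$.

Let $G_0$ and $g_0$ correspond to the same $\mu$ and to $w=0$, and define $v_0$ by $\sinh v_0=c_0\tau$. Then $G_0(v_0)=Eh_1(c_0R_0)=G(v)$ and $\cosh v_0\le c_0\cosh v$. Using the case $w=0$,
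\[
g(v)\ge\frac{\cosh v_0}{c_0}\,Eh_2(c_0R_0)=g_0(v_0)\ge I(G_0(v_0))=I(G(v)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
In the notation of Proposition \ref{prop:disp}, let $V\sim G$ and $V_0\sim F$. We first show that the laws of $F(V)$ and $1-F(V)$ are complementary. Choose $c$ so that $EF(V_0+c)=EF(V)$. The quantile functions $F(G^{-1}(a))$ and $F(F^{-1}(a)+c)$ then have equal integrals. By Proposition \ref{prop:disp}, their difference changes sign at most once, from positive to negative. Hence $L_{F(V)}\ge L_{F(V_0+c)}$. The identity $L_{1-p}(a)=a-Ep+L_p(1-a)$ and the symmetry of $F$ then give $L_{1-F(V)}\ge L_{F(V_0-c)}$. Complementarity follows from Lemma \ref{lem:loc}.

(i) Fix $s$. If $p_s\equiv1/2$, its law is complementary to itself because $(a+\tilde a)/2\ge a\tilde a$. Otherwise write $\hat\beta_s=a_s'y$, let $P_s$ project onto the residual space of the regression, and let $x_s=\sum_{j\in s}X_j\delta_j$. Put
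\[
Z=-\frac{a_s'(x_s+\varepsilon)}{\sigma|a_s|},\qquad R=\frac{|P_s(x_s+\varepsilon)|}{\sigma}.
\]
Since $P_sa_s=0$, given $e$ these variables are as in Proposition \ref{prop:disp}, with $\nu=\nu_s$, $\mu=-a_s'x_s/(\sigma|a_s|)$ and $w=|P_sx_s|/\sigma$. Moreover,
\[
p_s(\beta)=T_\nu(\sqrt\nu\,Z/R)=F(\arsinh(Z/R)).
\]
Passing from $e$ to its partner in an $s$-pair replaces $x_s$ by $-x_s$. This reverses the sign of $\mu$ and leaves $w$ unchanged. The two laws of $p_s(\beta)$ are therefore those of $F(V)$ and $1-F(V)$, and so are the two laws of $1-p_s(\beta)$. Lemma \ref{lem:pair}(ii) gives the result.

(ii) The long regression's residuals are independent of its estimates. So $p_s(\beta)$ has the same form, with $w=0$ and with $\mu=\mu_s(e)$ as in the proof of Theorem \ref{thm:main}. Its law is stochastically increasing in $\mu$, and $\mu_s(\tilde e)\ge-\mu_s(e)$ for an $s$-pair. The two laws are thus complementary, and Lemma \ref{lem:pair}(i) applies. In the balanced case it applies to $1-p_s(\beta)$ as well.
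\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mc}]
We suppress the argument $\beta$ and let $U$ be uniform on $[0,1]$. By \eqref{eq:main},
\[
E(t-\bar p)_+\le\max_{0\le a\le1}(ta-a^2/2)=E(t-U)_+\qquad\text{for all }t.
\]
So $E\varphi(\bar p)\le E\varphi(U)$ for every continuous, convex, non-increasing $\varphi$. Fix such a $\varphi$ and let
\[
\Psi(x)=E\varphi\left(\frac{1/2+\mathrm{Binomial}(N,x)}{N+1}\right).
\]
This Bernstein polynomial is also convex and non-increasing. Replace each $p_{S_i}$ by a Bernoulli variable with that mean. Given the data, these variables are i.i.d.\ with mean $\bar p$, so Jensen's inequality yields $E\varphi(\tilde p)\le E\Psi(\bar p)\le E\Psi(U)$. Since $\mathrm{Binomial}(N,U)$ is uniform on $\{0,\dots,N\}$, $E\Psi(U)$ is a midpoint sum for $\int_0^1\varphi$ and is at most that integral. For $0<u\le1/2$, take $\varphi(x)=(2u-x)_+/u\ge\mathbf 1\{x\le u\}$, whose integral is $2u$. The other values of $u$ are immediate.
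\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:length}]
(i) Draw $S$ independently of everything else. For some $c>0$, the number $r$ of included controls is at most $(1-c)n$ with probability tending to one. Condition on such an $S$ and on $\delta$. By joint normality, the regression that omits $S$ is a classical normal regression. Its error variance is at most $\sigma^2+|\delta|^2/\kappa$, and its coefficient on $z$ is $\beta+g_S'\delta_S$. Here $g_S=\Cov(x_{i,S},\tilde z_i)/\Var(\tilde z_i)$, where $x_{i,S}$ collects the omitted controls for observation $i$ and $\tilde z_i$ is the population residual of $z_i$ on the included ones.

We have $\Var(\tilde z_i)\ge\kappa$, so $|g_S|\le1/\kappa$ by the Cauchy--Schwarz inequality. Averaging over $\delta$ gives $E(g_S'\delta_S)^2\le\bar d^2/\kappa^2$ and $E|\delta|^2\le Cn\bar d^2$. The residual sum of squares of $z$ on the included controls is distributed as $\Var(\tilde z_i)\chi^2_{n-r}$. Hence $\widehat{\mathrm{se}}_S$ and $\hat\beta_S-\beta$ are both $O_P(\rho_n)$.

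For any $M_n\to\infty$, it follows that $E\bar p(\beta-M_n\rho_n)=Ep_S(\beta-M_n\rho_n)\to0$, and likewise $E[1-\bar p(\beta+M_n\rho_n)]\to0$. By Markov's inequality and the monotonicity of $\bar p$, the CI lies within $M_n\rho_n$ of $\beta$ with probability tending to one.

(ii) Given the design, $y\sim\mathcal N(z\beta,\Gamma)$ with $\Gamma=\sigma^2I_n+\bar d^2XX'$. With probability tending to one, $|z|^2\le2n/\kappa$ and, by the standard bound on the least singular value of a rectangular Gaussian matrix, the smallest eigenvalue of $XX'$ is at least a constant multiple of $n$. On this event $z'\Gamma^{-1}z\le C_1/\rho_n^2$ for a constant $C_1$. For a small enough constant $c_1>0$, the laws of the data under $\beta$ and $\beta+c_1\rho_n$ are therefore within $(1-2\alpha)/2+o(1)$ in total variation. Under $\beta$, any CI with coverage of at least $1-\alpha$ then contains both points with probability at least $(1-2\alpha)/2-o(1)$.
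\end{proof}

\end{document}
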